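# Correlated Bidding Restores Market Power in the Capacity-Price Game for Uncertain Renewables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacity-price game of Li, Sekar and Zhang, $N$ renewable producers invest and then sell random output in a pay-as-bid market. Their main result is that randomness makes every equilibrium efficient as $N$ grows, when bids are randomized independently. We let identical producers see private signals that carry no information about weather or demand. With i.i.d. yields and known demand, there are then exact equilibria in which capacities are equal and the price tends to the monopoly level. More generally, suppose that demand is bounded above and away from zero, and that yields are i.i.d. given the weather, with variance bounded below. Then three signal values suffice to keep total profit from vanishing. For i.i.d. yields and independent demand uniform on $[1-\Delta,1]$, the highest limiting unit revenue of small producers is $1-\Theta(\Delta\ln(1/\Delta))$ times the grid price as $\Delta\to0$. Competition is restored only at $\Delta=1$. Under pay-as-clear pricing and the same general assumptions, all equilibria with individual capacities $o(N^{-1/2})$ are asymptotically efficient, whatever the signals.

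## 1 Introduction

Owners of distributed solar and wind plants decide how much to build and what to charge. Acemoglu, Bimpikis and Ozdaglar [2] showed that this two-level competition works badly when output is deterministic. Producers build just enough to meet demand and charge the highest possible price, however many they are. Li, Sekar and Zhang [1] argued that random output removes the problem, so that payments approach investment costs in a large market. They asked for broad conditions under which uncertainty helps, and how other auction formats behave.

Bidding in [1] is in mixed strategies, and each producer randomizes on its own. Producers who use the same bidding software need not do so. The software can privately suggest a bid to each of them, which each is free to ignore. The appropriate solution concept is then correlated equilibrium [3].

Earlier work suggests that this should not matter. Correlated equilibria are competitive in Bertrand markets and in complete-information first-price auctions [4]–[6]. In large deterministic markets with capacity constraints, iterated dominance already pushes prices toward the competitive level [7]. The individual form of the correlated equilibrium condition has even been proposed as a regulatory test of non-collusion [8].

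We show that with random output it matters a great deal. For producers with identical costs and yield laws, our contributions are the following.

1. With i.i.d. yields and known demand, correlation can undo the whole benefit of randomness. Market efficiency converges to its value in the deterministic game (Theorem 1).
2. If demand is bounded above and away from zero, as in [1], no amount of aggregate uncertainty makes all correlated equilibria efficient (Theorem 2).
3. For i.i.d. yields and small producers, we give a condition on demand under which uncertainty does force efficiency. We also show that the dependence on aggregate uncertainty in Theorem 1 has the right order (Theorem 3).
4. In the markets of Theorem 2, pay-as-clear pricing is immune to correlation when individual capacities are $o(N^{-1/2})$ (Theorem 4).

The closest work is by Bergemann, Brooks and Morris [9], who bound prices over all information structures in a consumer search model. Their signals raise prices by informing firms about the number of competitors. Ours are independent of everything that affects payoffs. Our upper bounds use their uniform price cuts.

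Correlation is known to raise payoffs in some all-pay auctions [10]. In generic finite games it improves on Nash equilibria in which three or more players randomize [11]. These results do not show that the gain survives in a large market. The last step of our construction is a contagion argument in the style of [12], [13]. The new step is to start the contagion without any information about fundamentals. Finally, [14] and [15] find pay-as-bid cheaper than pay-as-clear in Nash equilibria with known supply, and our results point the other way for small uncertain producers. We use no lemma from [1].

Section 2 gives the model and Section 3 the metrics. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendices.

## 2 Technical preliminaries

### 2.1 Renewable production model

Producer $i$ pays $\gamma C_i$ for capacity $C_i\ge0$ and generates $C_iZ_i$. A common state $\omega$ determines the demand $D$ and the law of the yields. These laws do not depend on $N$.

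**[A1]** Given $\omega$, the yields $Z_i$ are i.i.d. in $[0,1]$, with mean $z=z(\omega)$ and variance at least $\sigma^2>0$.

**[B1]** $0<D_{\min}\le D\le D_{\max}<\infty$.

After rescaling, this covers both the i.i.d. model and the additive correlated model of [1], with individual shocks independent of demand. Note that $z\ge\sigma^2$.

Let $\bar z=\mathbb Ez$. The cost of a unit of expected output is $\mu=\gamma/\bar z$, and we assume $0<\mu<1$. The capacity that meets demand on average in state $\omega$ is $Y=D/z$. Writing $Y_{\min},Y_{\max}$ for the ends of its support, we measure aggregate uncertainty by
$$\Delta=1-Y_{\min}/Y_{\max}.$$

### 2.2 Price sub-game

After capacities are observed, a *device* shows each producer a private signal. The signal profile is independent of $\omega$ and the yields, and its law does not depend on the capacities. Each producer then bids $p_i\in[0,1]$, where $1$ is the grid price.

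Consumers buy in increasing order of bids and take any shortfall from the grid. Tied producers share in proportion to output. Each producer is paid its own bid, and $\pi_i$ denotes its expected revenue.

### 2.3 Capacity game

**Definition 1.** A *correlated equilibrium* consists of a device, a capacity vector, and bidding strategies for every capacity vector, such that:

- the bids form a Bayes–Nash equilibrium after every capacity vector;
- no producer can raise $\pi_i-\gamma C_i$ by changing its capacity.

With constant signals this is the equilibrium notion of [1]. The game is played once, without transfers or binding agreements.

## 3 Evaluation metrics

### 3.1 Social planner's problem

Let $Q=\sum_iC_i$. The social cost is $\gamma Q+\mathbb E(D-\sum_iC_iZ_i)^+$. It is at least $\gamma Q+\mathbb E(D-Qz)^+$, and it approaches this value when producers are small. Define $\tilde{\mathbb P}(E)=\mathbb E[z\mathbf 1_E]/\bar z$. The limiting cost is minimized exactly when
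$$\tilde{\mathbb P}(Y>Q)\le\mu\le\tilde{\mathbb P}(Y\ge Q).\tag{1}$$
We call investment *asymptotically optimal* if every limit point of total capacity satisfies (1).

### 3.2 Performance of the decentralized market

The unit revenue $r$ and the market efficiency $\xi$ of [1] are
$$r=\frac{\sum_i\pi_i}{Q\bar z},\qquad \xi=\frac{\gamma Q}{\sum_i\pi_i}=\frac{\mu}{r}.$$
In equilibrium $\mu\le r\le1$. The competitive outcome is $r=\mu$ and $\xi=1$. The deterministic game gives the monopoly outcome, $r=1$ and $\xi=\mu$ [1], [2].

## 4 Main results

### 4.1 Markets with little aggregate uncertainty

**Theorem 1.** *Assume A1 and B1. In each case below, for all large $N$ there is a correlated equilibrium with equal capacities and the stated unit revenue. Investment in these equilibria is asymptotically optimal.*

*(a) If $Y$ is constant, as with i.i.d. yields and known demand, then*
$$r\ge1-O\big(N^{-1/2}\ln^{3/2}N\big),\qquad\text{so that }\xi\to\mu .$$

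*(b) Suppose that $Y$ has a density bounded by $A/(Y_{\max}-Y_{\min})$. Then*
$$r\ge1-\alpha\Delta\big(A+\ln(1/\Delta)\big),$$
*provided the right side exceeds $\mu$. Here $\alpha$ depends only on $\sigma$ and $\mu$.*

The difficulty is that the highest bidder earns at most the competitive revenue, so someone must be content in that role. The device draws one of the following states and hands out signals in uniformly random order.

| State | Signals |
|---|---|
| $0$ | $m$ producers get $0$, the rest get $L$ |
| $1$ | $n>m$ producers get $0$, the rest get $1$ |
| $k=2,\dots,K$ | $s$ producers get $k-1$, the rest get $k$ |

Producers with signal $L$ bid low. A producer with signal $0$ believes that the state is probably $0$. It earns the competitive revenue and spreads its bids up to the grid price.

In state $1$ there are far more such producers than any of them expects. Their highest bids then absorb almost all the risk of unsold output, so producers with signal $1$ can safely bid high. A few of these protect the producers with signal $2$, and so on. Each step lowers the price slightly and doubles the probability of the state. After logarithmically many steps, high prices are almost certain.

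### 4.2 Arbitrary bounded uncertainty

**Theorem 2.** *Assume A1 and B1. There is $\eta>0$ such that, for all large $N$, some correlated equilibrium with three signal values and equal capacities has $r\ge\mu+\eta$. Hence $\xi$ is bounded away from $1$.*

Thus the conclusion $\xi\to1$ of [1, Theorems 3 and 5] fails for correlated equilibria in every market satisfying A1 and B1.

### 4.3 When uncertainty helps

**Theorem 3.** *Let the yields be i.i.d. and independent of $D$. Let $D\ge 0$ have finite mean and a bounded density $f$, and put $\bar F(y)=\mathbb P(D>y)$. Consider any sequence of correlated equilibria with $\max_iC_i\to0$.*

*(a) Suppose that $(q-y)f(y)/\bar F(y)$ is nonincreasing in $y\in(0,q)$ whenever $\bar F(q)>0$. Then $\xi\to1$ and investment is asymptotically optimal.*

*(b) If $D$ is uniform on $[1-\Delta,1]$ with $0<\Delta\le1/2$, then*
$$\limsup r\le1-\tfrac14(1-\mu)^2\Delta\big(\ln(1/\Delta)-2\big).$$

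The condition in (a) holds for exponential demand and for demand uniform on $[0,D_{\max}]$. It requires that demand can be close to zero, so that almost no position in the merit order is safe.

### 4.4 Pay-as-clear pricing

Keep the same dispatch, but pay all energy sold the lowest price at which the offered output covers demand. In a shortage the price is $1$.

**Theorem 4.** *Assume A1 and B1. Under pay-as-clear pricing, every sequence of correlated equilibria with $\max_iC_i=o(N^{-1/2})$ has $\xi\to1$ and asymptotically optimal investment.*

The equilibria of Theorems 1 and 2 have capacities $O(1/N)$, so they meet this size condition. Theorems 3 and 4 bound all equilibria with small producers and do not themselves assert existence.

## 5 Example

Take i.i.d. yields and independent demand uniform on $[1-\Delta,1]$, and consider equilibria with $\max_iC_i\to0$.

| Demand | Limiting unit revenue under pay-as-bid |
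|---|---|
| $\Delta=0$ | can equal $1$ |
| $\Delta$ small | at most, and in some equilibria equal to, $1-\Theta(\Delta\ln(1/\Delta))$ |
| any $\Delta<1$ | can exceed $\mu$ |
| $\Delta=1$ | must equal $\mu$ |

The demand law simulated in [1], uniform on $[0.75,1.25]$, falls in the third row after rescaling.

## 6 Conclusions and future work

When demand has a positive floor, random output does not guarantee a competitive pay-as-bid market. Private signals with no information in them sustain lasting profits, and they sustain the monopoly price when there is no aggregate uncertainty. Every bid in these equilibria is an exact best response, so each producer meets the calibrated best-response standard of [8].

We do not claim that learning algorithms find these equilibria. Whether they do is open. So are the exact highest price for a general demand law and the effect of large producers in Theorems 3 and 4.

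## Appendix A: Some useful lemmas

Assumptions A1 and B1 hold throughout this appendix.

### A.1 Two general facts

**Lemma 1.** *For any set $T$ of producers and any $h\ge\max_{i\in T}C_i$,*
$$\mathbb P\Big(\Big|\sum_{i\in T}C_iZ_i-D\Big|\le h\Big)=O(h\sqrt N),$$
*with a constant depending only on $\sigma$ and $D_{\min}$.*

*Proof.* We may assume $h<D_{\min}/2$. The probability is then zero unless $\sum_TC_i\ge D_{\min}/2$. In that case, given $\omega$, the sum has standard deviation $v\ge\sigma D_{\min}/(2\sqrt N)$. Its terms are independent and bounded by $h$. By the Berry–Esseen theorem its distribution function is within $O(h/v)$ of a normal one. So an interval of length $2h$ has probability $O(h/v)$. ∎

A producer's *first-served* and *last-served* sales are what it would sell if it won all ties or lost all ties. Actual sales lie between the two.

**Lemma 2.** *Fix the capacities and a device with finitely many signals. Allow an upper limit on bids that depends on the signal.*

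*(a) A bidding equilibrium exists. It can be taken symmetric if the game is symmetric.*

*(b) In an equilibrium, fix a producer and a signal. Let $V$ be its expected revenue and $\varphi(x)$ its expected first-served sales at bid $x$. Then $x\varphi(x)\le V$ for every allowed $x$, with equality on the support of its bid. At an atom $x>0$ of its bid, first-served and last-served sales agree almost surely.*

*(c) Let $\bar p$ be the highest point of all supports. For some producer and signal whose support contains $\bar p$, the revenue $V$ is $\bar p$ times the expected sales from being served after all rivals.*

*Proof.* (a) Reny [16, Proposition 5.1 and Corollaries 5.2, 5.3] shows the following for games with compact strategy sets and bounded measurable payoffs. A mixed equilibrium exists if the sum of payoffs is continuous and the mixed extension is payoff secure. If the game is symmetric, a symmetric one exists.

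Here a pure strategy is one bid per signal, and total payments are continuous in the bids. For payoff security, take a nearly optimal bid for each signal. If it is positive, lower it slightly to a point where no rival has an atom. Little is lost, and the resulting payoff is continuous at the rivals' mixed strategies.

(b) Any bid below $x$ sells at least $\varphi(x)$, so $x\varphi(x)\le V$. Optimal bids satisfy the reverse inequality and are dense in the support. Since $\varphi$ is nonincreasing and left-continuous, $x\varphi(x)$ is upper semicontinuous, and equality extends to the support.

An atom is an optimal bid, so there actual and first-served sales agree almost surely. Under proportional sharing this happens only if the producer's output is zero, the residual demand is zero, all tied output is sold, or the tied rivals have no output. In each case last-served sales are the same.

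(c) The case $\bar p=0$ is trivial. If some bid distribution has an atom at $\bar p$, choose that one. Otherwise choose any whose support contains $\bar p$. Then apply (b). ∎

### A.2 The equilibrium capacity

Give every producer capacity $c$. From here to the end of Appendix C, except in Lemma 3, sales and revenues are divided by $c\bar z$.

Let $S_i=Z_1+\dots+Z_i$. A producer served after exactly $i$ rivals has expected unsold output
$$\ell_i=\frac1{\bar z}\,\mathbb E\int_0^1\mathbb P(Z_1>y\mid\omega)\,\mathbb P(S_i>D/c-y\mid\omega)\,dy.\tag{2}$$
A producer served *before* exactly $j$ rivals sells $a_j=1-\ell_{N-1-j}$, which is nondecreasing in $j$.

The value $a_0$ is continuous in $c$, equals $1$ for small $c$, and tends to $0$ as $c\to\infty$. We fix $c$ so that
$$a_0=\mu,$$
and write $Q_N=Nc$. If $Q_N\to Q$ and $j/N\to t<1$ along a subsequence, the law of large numbers gives
$$\tilde{\mathbb P}\big(Y>Q(1-t)\big)\le\liminf a_j\le\limsup a_j\le\tilde{\mathbb P}\big(Y\ge Q(1-t)\big).\tag{3}$$
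Taking $j=0$ shows that every limit point of $Q_N$ satisfies (1) and lies in $[Y_{\min},Y_{\max}]$. So this investment is asymptotically optimal and $c=O(1/N)$.

One extra rival changes sales only when the residual demand lies in $(0,2c]$. Lemma 1 therefore gives
$$d:=\max_j(a_j-a_{j-1})=O(N^{-1/2}).\tag{4}$$

Let $\psi_k(u)=\mathbb Ea_B$ with $B\sim\mathrm{Bin}(k,u)$. This is nondecreasing in $k$ and $u$. We have $\psi_{k+1}-\psi_k=u\,\mathbb E[a_{B+1}-a_B]$. Conditioning on the last trial gives $\psi_{k+1}-\psi_k\ge(1-u)(\psi_k-\psi_{k-1})$. Hence
$$\psi_{n-1}(u)-\psi_m(u)\ge\big(\psi_m(u)-\psi_{m-1}(u)\big)\sum_{j=1}^{n-1-m}(1-u)^j.\tag{5}$$

**Lemma 3.** *Fix $\eta>0$. For large $N$, any symmetric bidding equilibrium at capacities $(c,\dots,c)$ with $r\ge\mu+\eta$ is part of a correlated equilibrium of the whole game.*

*Proof.* After any other capacity vector, let the producers ignore their signals and play a Nash equilibrium, which exists by Lemma 2. This is a Bayes–Nash equilibrium, because the signals then say nothing about yields, demand or rival bids.

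Profit on the path is at least $\eta c\bar z$. It suffices to show that a producer $i$ who moves to capacity $c'>0$ gets
$$\pi_i/c'\le\gamma+e,\tag{6}$$
where $e=0$ if $c'\ge c$, and $e=O(N^{-1/2})$ if $c'<c$.

For a random residual demand $W\ge0$, let $g_W(C)=\mathbb E\min(Z,W/C)$, where $Z$ is a yield independent of $W$ given $\omega$. This is sales per unit of capacity. It decreases in $C$ and increases in $W$. By the choice of $c$, we have $g_W(c)=\gamma$ for $W=(D-cS_{N-1})^+$.

By Lemma 2(c), some producer $k$ earns at most its sales from being served last. If $c'\ge c$, monotonicity gives $\pi_k/C_k\le\gamma$. If $c'<c$, then Lemma 1 gives
$$\pi_k/C_k\le\mathbb E\big[Z\mathbf 1\{D>cS_{N-2}\}\big]\le\gamma+\mathbb P(0<D-cS_{N-2}\le2c)=\gamma+O(N^{-1/2}).$$
This proves (6) if $k=i$.

Otherwise let $p$ be the lowest point of the support of $i$. Let $W$ be the demand left by the producers other than $i$ and $k$ who bid below $p$. Lemma 2(b) gives
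$$\pi_i/c'\le p\,g_W(c'),\qquad \pi_k/c\ge p\,g_W(c).$$
If $c'\ge c$, then $g_W(c')\le g_W(c)$. If $c'<c$, then $g_W(c')\le g_W(c)+\mathbb P(0<W<c)$, and Lemma 1 applies conditionally on the bids. So (6) holds in both cases. ∎

### A.3 The key lemma

Use the device of Section 4.1, with state probabilities $w_0,\dots,w_K>0$ and $2\le m\le n-2<N-2$. Put
$$M=N-m,\qquad \kappa=\frac{w_1n}{w_0m}.$$
Thus $\kappa$ is the odds of state $1$ against state $0$, given signal $0$.

Fix $\theta\in(\mu,1)$. Temporarily restrict signal $L$ to bids at most $\bar x=\mu/\theta$, and take a symmetric equilibrium of this restricted game. Write $V_t$ and $\varphi_t$ for the quantities of Lemma 2(b) under signal $t$. Let $u(x)$ be the probability that signal $0$ bids at least $x$.

**Lemma 4.** *Suppose that $a_{m-1}\ge\theta$ and that*

*(i) $(1+\kappa)\,\mathbb E\ell_{\mathrm{Bin}(M-1,v)}\le\mathbb E\ell_{\mathrm{Bin}(M,v)}$ for all $v\in[0,1]$;*

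*(ii) $\psi_m(u)-\psi_{m-1}(u)\le\kappa\big(\psi_{n-1}(u)-\psi_m(u)\big)$ whenever $\psi_{m-1}(u)\le\theta$.*

*Then the following hold.*

*(a) $V_0\ge\mu$ and $V_L\ge\mu$.*

*(b) For each $u>0$ with $\psi_m(u)<\theta$, there is a bid $x$ with $u(x)=u$ and*
$$V_0=x\,\frac{\psi_{m-1}(u)+\kappa H}{1+\kappa}.\tag{7}$$
*Here $H\in[\psi_{n-1}(u),1]$ denotes the first-served sales of signal $0$ at $x$ in state $1$.*

*(c) If $V_k>\mu$ for $k=1,\dots,K$, the strategies remain an equilibrium when the restriction is removed.*

*Proof.* (a) Bidding $1$ gives $V_0\ge a_0=\mu$. Let $p$ be the lowest point of the support of signal $0$. If $p\ge\bar x$, then $V_L\ge\bar xa_m\ge\mu$.

If $p<\bar x$, let $v$ be the probability that signal $L$ bids below $p$. Then
$$1-\varphi_L(p)=\mathbb E\ell_{\mathrm{Bin}(M-1,v)},\qquad 1-\varphi_0(p)\ge\frac{\mathbb E\ell_{\mathrm{Bin}(M,v)}}{1+\kappa}.$$
By (i), $V_L\ge p\varphi_L(p)\ge p\varphi_0(p)=V_0$.

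(b) Let $p_L\le\bar x$ be the highest point of the support of signal $L$. Signal $0$ has no atom at any $x\ge p_L$. Otherwise, with positive probability, the state is $0$ and all other producers with signal $0$ bid $x$. On that event last-served sales are $a_0$, while first-served sales are at least $a_{m-1}>a_0$. This contradicts Lemma 2(b).

It follows that $\varphi_L(p_L)=\psi_m(u(p_L))$. If $L$ has an atom at $p_L$, this uses the equality of first-served and last-served sales. Hence
$$\psi_m(u(p_L))=V_L/p_L\ge\mu/\bar x=\theta,$$
so $u<u(p_L)$. The function $u(\cdot)$ is continuous on $[p_L,1]$ and vanishes at $1$. The largest $x$ with $u(x)=u$ therefore exceeds $p_L$ and lies in the support of signal $0$. Lemma 2(b) gives (7).

(c) By Lemma 2(c), some signal $t$ has $V_t=\bar p\mu$ with $\bar p$ in its support. By hypothesis, $t$ is not one of $1,\dots,K$. It is not $L$ either, since $\bar x<1$ and $V_L\ge\mu$. So $V_0=\mu$.

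Now take $x>\bar x$ and $u=u(x)$. Then $\psi_{m-1}(u)\le\varphi_0(x)\le\mu/x<\theta$. By (ii),
$$\varphi_L(x)=\psi_m(u)\le\frac{\psi_{m-1}(u)+\kappa\psi_{n-1}(u)}{1+\kappa}\le\varphi_0(x).$$
Therefore $x\varphi_L(x)\le V_0=\mu\le V_L$. Signal $L$ gains nothing from the forbidden bids. ∎

## Appendix B: Proof for Theorem 1

Let $\varepsilon=3\sigma^{-2}\sqrt{\ln N/N}$ in case (a), and $\varepsilon=3\Delta$ in case (b). Throughout, $N$ is large. In case (b) we have $A\ge1$. So by enlarging $\alpha$ we may assume that $\varepsilon$ and $A\varepsilon$ are below any given constant depending on $\sigma$ and $\mu$. In both cases $d=o(\varepsilon)$ by (4).

**Step 1: a producer with $\varepsilon N$ rivals above it is safe.** First,
$$Q_N(1-\varepsilon/2)\le Y_{\min}.\tag{8}$$
In case (b) this follows from $\limsup Q_N\le Y_{\max}$. In case (a), if (8) failed, Chebyshev's inequality would give $a_0=O(1/(N\varepsilon^2))\to0$.

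Thus $D/c\ge zN(1-\varepsilon/2)$. For $j\ge\varepsilon N$, Hoeffding's inequality gives
$$1-a_j\le\frac{\mathbb P(S_{N-j}>D/c)}{\bar z}\le\frac{\exp(-\sigma^4\varepsilon^2N/2)}{\bar z}\le\varepsilon.\tag{9}$$

Choose
$$s=\lceil\varepsilon N\rceil,\quad m=\lceil50\varepsilon N/\sigma^2\rceil,\quad n=\lfloor N/2\rfloor,\quad\kappa=40\varepsilon,\quad\theta=\frac{1+\mu}2 .$$
Let $K=1+\lceil3\log_2(1/\varepsilon)\rceil$ and $w_{k+1}=2w_k$ for $k\ge1$. The value of $\kappa$ fixes $w_0/w_1=n/(\kappa m)\le\varepsilon^{-2}$. Since $w_1\le\varepsilon^3$, we get $w_0+w_1\le2\varepsilon$.

By (9), $a_{m-1}\ge\theta$. By Chebyshev's inequality, $\mathrm{Bin}(n-1,5\varepsilon)\ge\varepsilon N$ with probability at least $1-\varepsilon$. Hence
$$\psi_{n-1}(u)\ge1-2\varepsilon\qquad\text{for }u\ge5\varepsilon.\tag{10}$$

**Step 2: condition (i).** Condition on $\omega$. For any threshold $T$,
$$\begin{aligned}(T-iz)\,\mathbb P(S_i>T)&\le\mathbb E\big[(S_i-iz)\mathbf 1\{S_i>T\}\big]\\&=i\,\mathbb E\big[(Z_i-z)\mathbf 1\{S_{i-1}\le T<S_i\}\big]\\&\le i\,\big(\mathbb P(S_i>T)-\mathbb P(S_{i-1}>T)\big).\end{aligned}$$
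The equality uses symmetry and the independence of $Z_i$ from $S_{i-1}$.

The thresholds in (2) are at least $D/c-1$. For $i\le M$, (8) therefore gives
$$T-iz\ge z(m-\varepsilon N/2)-1\ge\kappa M .$$
Integrating as in (2), we obtain $\frac iM(\ell_i-\ell_{i-1})\ge\kappa\ell_i$ for $1\le i\le M$. Also $\ell_0=0$, because $c\le D_{\min}$.

Let $I\sim\mathrm{Bin}(M,v)$ and delete one of the $M$ trials at random. This gives
$$\mathbb E\ell_{\mathrm{Bin}(M-1,v)}=\mathbb E\Big[\ell_I-\frac IM(\ell_I-\ell_{I-1})\Big]\le(1-\kappa)\,\mathbb E\ell_I,$$
which implies (i).

**Step 3: condition (ii).** Suppose $u\le5\varepsilon$. The sum in (5) has at least $\lceil1/(20\varepsilon)\rceil$ terms, and each of the first $\lceil1/(20\varepsilon)\rceil$ is at least $1/2$. So the sum is at least $1/\kappa$, and (ii) holds.

Suppose $u\ge5\varepsilon$ and $\psi_{m-1}(u)\le\theta$. By (10), the right side of (ii) is at least $\kappa(1-2\varepsilon-\theta-d)$. This exceeds $d$, which bounds the left side.

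**Step 4: signal $0$ sometimes bids high.** Let $\lambda=\psi_m(5\varepsilon)-\mu$. In case (a),
$$\lambda\le5\varepsilon md=O(N^{-1/2}\ln N).$$
In case (b), apply (3) with $t=250\varepsilon^2/\sigma^2$. The density bound gives $\limsup\lambda\le At/(\sigma^2\Delta)=O(A\Delta)$, with a constant depending only on $\sigma$.

In both cases $\psi_m(5\varepsilon)<\theta$. Lemma 4(a) and (b) give a bid $x$ with $u(x)=5\varepsilon$ and
$$x\ge\frac{\mu}{\mu+\lambda+\kappa}\ge1-\frac{\lambda+\kappa}\mu .$$

**Step 5: contagion.** Given a signal $k\ge1$, the odds of state $k+1$ against state $k$ are at most $4s/N\le5\varepsilon$. So the state is $k$ with probability at least $1-5\varepsilon$.

By (10) and Lemma 2(b) applied at $x$,
$$V_1\ge x(1-5\varepsilon)(1-2\varepsilon)\ge x(1-7\varepsilon).$$
Normalized sales are at most $1$, so signal $k$ never bids below $V_k$. In state $k+1$, a producer with signal $k+1$ therefore has $s$ rivals bidding at least $V_k$. By (9), $V_{k+1}\ge V_k(1-7\varepsilon)$.

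Hence $V_k\ge x(1-7\varepsilon K)$ for every $k\ge1$. Such signals occur with probability at least $1-2\varepsilon$. So $r$ and all of $V_1,\dots,V_K$ are at least
$$1-2\varepsilon-7\varepsilon K-(\lambda+\kappa)/\mu .$$
This gives the bound claimed in each case, and that bound exceeds $\mu$ by a constant. Lemma 4(c) removes the restriction on $L$, and Lemma 3 completes the proof. ∎

## Appendix C: Proof for Theorem 2

Fix $b\in(0,1/4]$ with $3bQ_N\le D_{\min}$ for all large $N$. Then $\ell_i=0$ whenever $i+1\le3bN$. Take
$$K=1,\quad M=\lfloor bN\rfloor,\quad m=N-M,\quad n=N-\lfloor M/2\rfloor,\quad\kappa=1/b .$$
The signals are $L$, $0$ and $1$. We have $a_{m-1}=1$, and condition (i) holds because both sides vanish.

The variable $M+\mathrm{Bin}(m-1,b)$ is at most $3bN-1$ with probability tending to $1$. Hence
$$\psi_{m-1}(1-b)\to1.\tag{11}$$
So for any fixed $\theta<1$ and large $N$, the inequality $\psi_{m-1}(u)\le\theta$ forces $1-u>b$. The first term of the sum in (5) then gives condition (ii).

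**Claim.** There is $\delta>0$ such that, for all large $N$, some $u$ satisfies $\psi_{n-1}(u)-\psi_m(u)\ge\delta$.

*Proof of the claim.* It suffices to prove this along an arbitrary subsequence with $Q_N\to Q$. We first find $u_1<u_2\le1-b$ such that $Nu_1\to\infty$, the ratio $u_2/u_1$ is bounded, and $\psi_m(u_2)-\psi_m(u_1)$ is bounded away from zero.

If $\mathbb P(Y<Q)>0$, take $u_1$ to be a small constant and $u_2=1-b$, and use (3) and (11).

Otherwise $Y\ge Q$ almost surely. Let $j^*=N-Q/c$, which is $o(N)$. For a large constant $R$, put
$$j_1=\max\big(j^*-R\sqrt N,\ \sqrt N/R\big),\qquad j_2=j_1+2R\sqrt N,$$
rounded to integers. In states with $Y>Q$, a producer in any position sells everything with probability tending to $1$. In states with $Y=Q$, Chebyshev's inequality shows that, except with probability $O(R^{-2})$:

- a producer served before $j\ge j^*+R\sqrt N$ rivals sells everything;
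- a producer served before $j\le j^*-R\sqrt N$ rivals sells nothing.

Together with (4), this gives
$$a_{j_1}\le\mu+O(1/R)+o(1),\qquad a_{j_2}\ge1-O(1/R)-o(1).$$
So $u_1=j_1/(2m)$ and $u_2=2j_2/m$ have the required properties.

Now let $\rho=1+b/3$. There are boundedly many points $u=\rho^ku_1\le u_2$ with $k\ge0$. At one of them, $\psi_m(\rho u)-\psi_m(u)$ is bounded away from zero. Since $\lim n/m>\rho$ and $Nu\to\infty$, concentration of the binomial law gives $\psi_{n-1}(u)\ge\psi_m(\rho u)-o(1)$. The claim follows.

Take $u$ from the claim and $\theta=1-\delta/2$, so that $\mu\le\psi_m(u)<\theta$. Let $x$ and $H$ be as in Lemma 4(b). Then $x\ge\mu$ and $H-\psi_{m-1}(u)\ge\delta$.

A producer with signal $1$ knows that the state is $1$. In that state, its rivals and those of a producer with signal $0$ differ in one member. Hence $\varphi_1(x)\ge H-d$. By (7), for large $N$,
$$V_1\ge x(H-d)\ge V_0+x\Big(\frac\delta{1+\kappa}-d\Big)\ge\mu+\frac{\mu\delta}{2(1+\kappa)} .$$
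Lemma 4(c) now shows that we have an unrestricted bidding equilibrium.

The other two signals earn at least $\mu$. Since $w_1/w_0=\kappa m/n\ge1$, signal $1$ has probability at least $b/5$. So
$$r\ge\mu+\frac{b\mu\delta}{10(1+\kappa)},$$
and Lemma 3 completes the proof. ∎

## Appendix D: Proof for Theorem 3

Here $z$ is constant. Profits are nonnegative, so $Q\le\mathbb ED/\gamma$. Pass to a subsequence along which $q_N=zQ$ converges to some $q_\infty$. The output of any set of producers has variance at most $Q\max_iC_i$, which tends to zero.

**Entry.** Each producer's profit tends to zero. By building a fixed capacity $h$ and bidding $1$, it would earn at least $hz\bar F(q_\infty+h)-\gamma h-o(1)$. Letting $h\to0$ gives
$$\bar F(q_\infty)\le\mu.\tag{12}$$
In particular $q_\infty>0$. Let $q$ be the smaller of $q_\infty$ and the top of the support of $D$, so that $\bar F(q)=\bar F(q_\infty)$.

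**Uniform price cuts.** For $0\le y\le q$, define $g$ and $\Phi$ by
$$g(y)=\int_y^q\bar F,\qquad \Phi(g(y))=(q-y)\bar F(y)-g(y).$$
Put
$$y(x)=\min\Big(q,\ z\sum_{p_i<x}C_i\Big),\qquad G(x)=\int_x^1\mathbb E\,g(y(t))\,dt .$$

Fix an $x$ that is not an atom of any bid. Bids are independent of yields and demand. Given the bids, expected sales at bids above $x$ are therefore $g(y(x))+o(1)$, uniformly in $x$ and the bids. So the expected revenue from bids above $x$ is
$$x\,\mathbb Eg(y(x))+G(x)+o(1),$$
and total revenue is $G(0)+o(1)$.

Following [9], let producer $i$ replace $p_i$ by $\min(p_i,x)$. When $p_i>x$, it then sells at least $C_iz\big(\bar F(z\sum_{p_j<x}C_j)-o(1)\big)$ in expectation. These amounts sum to at least $(q-y(x))\bar F(y(x))-o(1)$. None of these deviations is profitable, so there is $e_N\to0$ with
$$x\,\mathbb E\,\Phi\big(g(y(x))\big)\le G(x)+e_N\qquad\text{for almost every }x.\tag{13}$$

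**Part (a).** We have $\Phi'(g(y))=(q-y)f(y)/\bar F(y)$. By hypothesis, $\Phi$ is nondecreasing and convex. If $\bar F(q)=0$, this follows by taking a limit in $q$. Jensen's inequality turns (13) into
$$x\Phi(-G'(x))\le G(x)+e_N .$$

Fix $\nu\in(\bar F(q),1)$ and let
$$J(x)=\max_{0\le y\le q}\{\nu(q-y)-xg(y)\}.$$
Then $J(1)>0$ and $J(0)=\nu q$. Also $-J'(x)=g(y_x)$ almost everywhere, where $y_x$ is a maximizer.

- For $x>\nu$ we have $x\bar F(y_x)=\nu$, and so $J(x)=x\Phi(-J'(x))$.
- For $x<\nu$ we have $y_x=0$, and so $-J'(x)=g(0)\ge-G'(x)$.

In both cases $-G'\le-J'$ at almost every point where $G+e_N<J$. For large $N$ this strict inequality holds at $x=1$. The gap cannot shrink as $x$ decreases, so $G(0)\le\nu q$.

Letting $\nu\downarrow\bar F(q)$ gives $\limsup r\le\bar F(q_\infty)$. Together with (12) and $r\ge\mu$, this yields $r\to\mu$ and $\bar F(q_\infty)=\mu$. The last equation is (1).

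**Part (b).** Let $\beta=(1-\mu)^2/2$. By (12), $1-\Delta<q\le1$. For $y<1-\Delta$,
$$\Phi(g(y))=\Delta(1-\bar F(q))^2/2\ge\beta\Delta .$$
For $y\ge1-\Delta$ we have $g(y)\le\Delta$ and $\Phi(g(y))\ge0$. Thus $\Phi(g)\ge\beta\Delta(g-\Delta)$ in all cases.

For $x\ge1/2$, (13) then gives $-G'\le\Delta+2(G+e_N)/(\beta\Delta)$. By Gronwall's inequality,
$$G(x)\le\Big(e_N+\frac{\beta\Delta^2}2\Big)\exp\frac{2(1-x)}{\beta\Delta}.$$
Take $x=1-\frac12\beta\Delta\ln(1/\Delta)$, which is at least $1/2$. Then $G(x)\le\beta\Delta/2+o(1)$. Since $G(0)\le xq+G(x)$ and $q\ge1/2$, we get $\limsup r\le x+\beta\Delta$. This is the stated bound. ∎

## Appendix E: Proof for Theorem 4

Let $\bar c=\max_iC_i$ and $\tau=\bar c\sqrt N$, so that $\tau\to0$. Let $S$ be total output and $\Pi$ the clearing price. Fix $x\in(0,1)$ that is not an atom of any bid, and let $W$ be demand minus the output offered below $x$.

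**Prices vanish outside shortages.** Let producer $i$ alone replace $p_i$ by $\min(p_i,x)$. Its revenue changes only if $p_i>x$ and $\Pi>x$. In that case its sales do not fall, and the new price is at least $x$.

It loses money on its original sales only if those sales are positive and the price falls. This requires that $p_i=\Pi$ and that its output covers the demand left by the bids below $\Pi$. The total sold at bid $\Pi$ is then at most $\bar c$. So these losses, summed over $i$, are at most $\bar c$.

If $W\ge\bar c$, each deviator sells all its output, and the extra sales sum to $(S-D)^+$. Since no deviation is profitable,
$$x\,\mathbb E\big[(S-D)^+\mathbf 1\{W\ge\bar c\}\big]\le\bar c .$$
Take $h=\bar c/\sqrt{x\tau}\ge\bar c$. Lemma 1, applied conditionally on the bids, gives
$$\mathbb P(\Pi>x,\ S\ge D)\le\mathbb P(0<W<\bar c)+\mathbb P(0\le S-D\le h)+\frac{\bar c}{xh}=O\big(\sqrt{\tau/x}\big).$$
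Integrating over $x$ gives $\mathbb E[\Pi\mathbf 1\{S\ge D\}]=O(\sqrt\tau)$.

Nonnegative profits imply $Q\le D_{\max}/\gamma$. Hence $\mathbb E|S-Qz|\le\sqrt{\bar cQ}\to0$, and
$$\sum_i\pi_i=Q\bar z\,\tilde{\mathbb P}(S<D)+o(1).\tag{14}$$

**Entry.** The smallest producer has profit $O(1/N)$. Let it move to capacity $h'=N^{-3/4}$. In a shortage it sells all its output at price $1$, whatever the bids. By Lemma 1 its new profit is at least
$$h'\big(\bar z\,\tilde{\mathbb P}(S<D-h')-\gamma\big)=h'\bar z\big(\tilde{\mathbb P}(S<D)-\mu-o(1)\big).$$
Therefore $\tilde{\mathbb P}(S<D)\le\mu+o(1)$. In particular $Q\ge D_{\min}$ for large $N$.

Combining this with (14) and $\sum_i\pi_i\ge\gamma Q$ gives $\tilde{\mathbb P}(S<D)\to\mu$ and $\xi\to1$. Since $S-Qz\to0$ in probability, every limit point of $Q$ satisfies (1). ∎
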